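\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,graphicx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AS}{\operatorname{AS}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Heredity in Law but Not in Mean: The Cost of High-Order Component Selection in Narrow Additive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive networks such as SCAN represent a high-order interaction by a few units, with the aim of selecting it without enumerating the $p^d$ candidate sets of $d$ among $p$ features.
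We study when this is computationally possible for independent features, and find that the answer depends on the noise.
The output of a nonconstant network with $T$ sigmoid or step units is always statistically dependent on some set of at most $\kappa(T)$ features, whatever its order, weights and univariate functions.
Under independent additive noise, the relevant features can therefore be selected from $n\gg\log p$ observations in time $O(n^2p^{\kappa(T)})$, with an exponent free of $d$.
The conditional mean behaves differently.
For every odd $d$, we construct a nonconstant network of four step units on $d$ uniform features whose functional ANOVA components of order below $d/2$ all vanish.
With binary responses, statistical query algorithms then have cost of order at least $p^{(d+1)/2}$.
The construction uses secret sharing and has a version on the uniform Boolean cube, which shows that Chow's theorem fails at every fixed order for two halfspaces.
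Under the noisy XOR assumption, no polynomial-time algorithm learns SCAN with four basis functions from uniform features and binary responses.
\end{abstract}

\begin{IEEEkeywords}
Component selection, functional ANOVA models, heredity, neural networks, statistical queries
\end{IEEEkeywords}

\section{Introduction}

A functional ANOVA model explains a prediction through components that each involve a subset of the features.
The main obstacle to fitting one is the number of subsets.
Scalable methods usually avoid it by a heredity assumption, which says that a high-order interaction leaves a trace at a low order.
Some assumption is needed, since the parity of $d$ features leaves no such trace.

Park, Kim and Kim (\cite{scan}) recently proposed SCAN, which replaces the list of candidates by a sum of $T$ units, each a sigmoid of an additive function.
One unit can involve many features, and gradient descent decides which.
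They prove optimal rates and selection consistency for a global least squares minimizer in fixed dimension.
The cost of finding the components, which motivates the architecture, is studied only empirically.

Their proposal raises a basic question.
Suppose that the model is exactly right and that $T$ is small.
Does the architecture itself enforce a form of heredity, so that components of any order can be found at a cost $p^{O_T(1)}$?
The known results suggest that it might.
The usual representation of a parity needs $d$ units, and a single step unit is determined by its mean and main effects (\cite{chow}).
For Gaussian features and ReLU units, the exponent of $p$ is governed by the width (\cite{dkkz,schur}).
Table~\ref{tab:comparison} summarizes these bounds.

\begin{table}[t]
\centering
\caption{\footnotesize \textbf{Cost of learning networks with one hidden layer.} SQ: statistical queries. CSQ: correlational queries. The accuracy is $\epsilon$.}
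\label{tab:comparison}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{llll}
\toprule
Result & Design & Units & Cost \\
\midrule
\cite{kos,bow} & Product & $T$ step & $p^{\poly(T/\epsilon)}$ \\
\cite{schur} & Gaussian & $T$ ReLU & $(p/\epsilon)^{O(T)}$ \\
\cite{dkkz} & Gaussian & $T$ ReLU & $p^{\Omega(T)}$, CSQ \\
Parity (\cite{bfjkmr}) & Uniform & $d$ step & $p^{\Omega(d)}$, SQ \\
\midrule
Ours, independent noise & Product & $T$ sigmoid or step & $O(n^2p^{\kappa(T)})$ \\
Ours, binary response & Uniform & $4$ step & $p^{\Omega(d)}$, SQ \\
\bottomrule
\end{tabular}}
\end{table}

We show that the answer is yes for the conditional law of the output and no for its conditional mean.
Our contributions are the following.
\begin{itemize}
\item We prove a heredity principle for all sigmoid and step networks of width $T$ under all product designs. Under independent noise, it gives a consistent selection algorithm whose exponent depends only on $T$.
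\item We construct networks of four step units on $d$ features with no component of order below $d/2$. For binary responses, and for gradient methods based on the squared loss, four units thus force at least half the exponent of exhaustive search in the statistical query model.
\item We transfer the construction to the uniform Boolean cube and to SCAN. To our knowledge, this gives the first superpolynomial lower bounds for a fixed number of hidden units under the uniform distribution.
\end{itemize}

\section{Background and Preliminaries}

\subsection{Notations}
We write $[p]=\{1,\ldots,p\}$ and $\x_S=(x_j,j\in S)$.
The feature vector $\X$ has a product law $\nu=\nu_1\otimes\cdots\otimes\nu_p$, and $\Vert\cdot\Vert_2$ is the norm of $L_2(\nu)$.
A function is nonconstant if it is not almost surely constant.
It has order at most $k$ if it is a sum of functions of at most $k$ features each.
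We put $\sigma(z)=1/(1+e^{-z})$ and $H(z)=\I(z>0)$.
The letters $C$ and $c$ denote positive absolute constants.

\subsection{Functional ANOVA Model and Additive Networks}
The identified components of $f\in L_2(\nu)$ are
\begin{align*}
\Pi_Sf=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\,\E[f(\X)\mid\X_{S'}].
\end{align*}
They are orthogonal and sum to $f$.
All those with $|S|\le k$ vanish exactly when $f$ is orthogonal to every function of $k$ features.

A \emph{network of width $T$} is a function
\begin{align}
f(\x)=\sum_{t=1}^Tw_t\,h(Z_t(\x)),\qquad Z_t(\x)=\sum_{j=1}^p\phi_{t,j}(x_j),
\label{eq:network}
\end{align}
where the inner functions $\phi_{t,j}$ are arbitrary measurable real functions.
We call $Z_t$ additive.
The network is a \emph{sigmoid network} if $h=\sigma$ and a \emph{step network} if $h=H$.
SCAN is the sigmoid network whose inner functions are smooth stumps.
Step networks with hard stumps are limits of SCAN functions.
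On binary features, (\ref{eq:network}) is an ordinary network with one hidden layer.

\subsection{Computational Cost of Finding Interactions}
For a fixed function of a few unknown features, the query cost is governed by its leap, the number of features that must be examined jointly to make progress (\cite{leap,joshi}).
Transforming the response can reduce the leap (\cite{joshi,damian}), as squaring does for sparse polynomials (\cite{apvz}).
The general characterizations give the cost once the leap is known.
Our question is how large the leap of a narrow network can be.

Functions of $T$ halfspaces can be learned under product designs with an exponent that grows with the accuracy (\cite{kos,bow}), and under arbitrary designs in subexponential time (\cite{aps}).
Chow's theorem has robust versions for one halfspace (\cite{ddfs}) and for one polynomial threshold function (\cite{dkchow}).
On the negative side, an intersection of two halfspaces need not agree in sign with any low-degree polynomial (\cite{minsky,sherstov}).
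The resulting lower bounds use designs tailored to the target (see \cite{dmrt}), while those of \cite{dkkz,daniely} need the width to grow.
Our lower bounds keep the design uniform and the width fixed.

\section{Component Selection without Enumeration}

\subsection{Main Idea}
For a nonconstant $f$, define
\begin{align*}
k_{\rm mean}(f)&:=\min\{|S|:S\ne\emptyset,\ \Pi_Sf\ne0\},\\
k_{\rm law}(f)&:=\min\{|S|:f(\X)\text{ and }\X_S\text{ are dependent}\}.
\end{align*}
Clearly $k_{\rm law}\le k_{\rm mean}$.
Fixing some features of a network leaves a network of the same width.
Hence a bound on $k_{\rm law}$ in terms of $T$ can be applied repeatedly, until all relevant features are found.

\subsection{Heredity in Law}

\begin{theorem}[Heredity in law]\label{thm:law}
For every $T$ there is an integer $\kappa(T)$ such that
\begin{align*}
k_{\rm law}(f)\le\kappa(T)
\end{align*}
for every $p$, every product design, and every nonconstant sigmoid or step network $f$ of width $T$.
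For step networks one can take $\kappa(T)\le CT^7$.
For sigmoid networks one can take $\kappa(T)=2^{(R+3)2^R}+1$, where $R=2^T$.
\end{theorem}

Theorem~\ref{thm:law} needs no bound on the weights, no smoothness and no genericity.
The parity of $T$ bits shows that $\kappa(T)\ge T$ for step networks, so polynomial growth is the correct behavior in that case.
The bound for sigmoid networks is probably far from optimal.
Its proof extends the noise stability of halfspaces (\cite{peres}) to the decision regions of sigmoid networks.

\subsection{Selection Consistency}
For disjoint $S,A\subseteq[p]$, let $D(S,A)$ be the Hilbert--Schmidt independence criterion (\cite{hsic}) of $\X_S$ and $(Y,\X_A)$.
That is, $D(S,A)$ is the squared $L_2$ distance, under the standard Gaussian measure on frequencies, between their joint characteristic function and the product of their two characteristic functions.
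It vanishes exactly under independence.
Its empirical version $\hat D(S,A)$ is computed from two Gaussian Gram matrices in $O(n^2)$ operations.

\begin{algorithm}[t]
\caption{Selection by heredity in law}\label{alg:select}
\begin{algorithmic}[1]
\Require Data $\{(\X_i,Y_i)\}_{i=1}^n$, width $T$, threshold $\tau_n$
\State $A\gets\emptyset$
\While{some nonempty $S\subseteq[p]\setminus A$ with $|S|\le\kappa(T)$ has $\hat D(S,A)>\tau_n$}
\State Choose such an $S$ of smallest size, and set $A\gets A\cup S$
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:noise}
The observations are i.i.d.\ with $Y=f(\X_J)+\varepsilon$, where the real features $X_1,\ldots,X_p$ and the noise $\varepsilon$ are independent and $|J|=d$.
The function $f$ is a sigmoid or step network of width $T$, and it is not almost surely a function of fewer than $d$ features.
The function $f$ and the laws of $\X_J$ and $\varepsilon$ are fixed, while $p\ge2$ and $J$ may depend on $n$.
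\end{assumption}

\begin{theorem}[Selection with an exponent free of the order]\label{thm:select}
Under Assumption~\ref{ass:noise}, let $\tau_n\to0$ and $n\tau_n^2/\log p\to\infty$.
With probability tending to one, Algorithm~\ref{alg:select} returns $J$ after $O(n^2p^{\kappa(T)})$ operations.
\end{theorem}

A valid threshold exists whenever $\log p=o(n)$.
The algorithm needs to know neither $d$ nor the law of the noise.
Once $J$ is found, the problem has fixed dimension, and the estimator and selection rule of \cite{scan} can be applied to $\X_J$ under their assumptions.
As in their selection theorem, the guarantee is for a fixed $f$, and the sample size needed depends on $f$.

\section{Components Hidden from the Mean}

\subsection{Failure of Heredity in Mean}
The regression model of \cite{scan} allows any noise with $\E(\varepsilon\mid\X)=0$ and light tails.
This includes binary responses, whose conditional law carries no information beyond its mean.
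The relevant quantity is then $k_{\rm mean}$.

\begin{theorem}[Four units hide half of the orders]\label{thm:hide}
Let $k\ge1$.
In each of the following settings there is a step network $f$ of width four with $\Vert f\Vert_\inf\le1$, $\Vert f\Vert_2\ge2^{-(2k)^C}$ and
\begin{align*}
\Pi_Sf=0\qquad\text{for all }|S|\le k.
\end{align*}
\begin{enumerate}
\item[(a)] The design is uniform on $[0,1]^d$ with $d=2k+1$, and the inner functions are piecewise constant.
\item[(b)] The design is uniform on $\{0,1\}^d$ for some $d\le(2k)^C$.
\end{enumerate}
\end{theorem}

In both settings the network is
\begin{align}
f={}&\tfrac12H(MU+Z_1)+\tfrac12H(MU+Z_2)\nonumber\\
&-\tfrac14H(U)-\tfrac34H(U+1),
\label{eq:four}
\end{align}
where $U,Z_1,Z_2$ are integer-valued additive functions and $M>\max(|Z_1|,|Z_2|)$ everywhere.
The four units cancel unless $U=0$.
The equation $U=0$ turns the uniform design into one that is hard for two halfspaces.
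The difficulty is that the auxiliary information needed for this change of design is itself observed.
We distribute it among the features by secret sharing, so that no $k$ of them can use it.

\begin{corollary}[Failure of Chow's theorem]\label{cor:chow}
For every $k$, each of the following exists on a uniform Boolean cube of dimension at most $(2k)^C$:
\begin{enumerate}
\item[(i)] two distinct step networks of width two with the same components up to order $k$;
\item[(ii)] an intersection of two halfspaces and a different union of two halfspaces whose indicators have the same components up to order $k$.
\end{enumerate}
\end{corollary}

For one halfspace, the components up to order one already determine the indicator (\cite{chow}).

\subsection{Statistical Query Lower Bound}
A statistical query with tolerance $\tau$ returns $\E\,\varphi(\X,Y)$, for a chosen $|\varphi|\le1$, up to an adversarial error $\tau$.
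A correlational query returns $\E[Y\varphi(\X)]$ up to $\tau$, for a chosen $\Vert\varphi\Vert_2\le1$.
For any architecture, each coordinate of the population gradient of the squared loss is a known term plus a multiple of a correlational query.

\begin{theorem}[Enumeration is necessary]\label{thm:sq}
Let $f$, $k$, $d$ be as in either part of Theorem~\ref{thm:hide}.
Let $\X$ be uniform in dimension $p\ge2d^2$, and let $\E[Y\mid\X]=f(\X_J)$ for an unknown ordered $d$-tuple $J$.
Consider a randomized algorithm that makes $q$ queries of tolerance $\tau$, where either
\begin{enumerate}
\item[(i)] $Y\in\{-1,1\}$ and the queries are statistical, or
\item[(ii)] the noise is arbitrary, possibly zero, and the queries are correlational.
\end{enumerate}
Suppose that, for every $J$ and with probability at least $2/3$, it outputs the index set of a nonzero component, or an estimate with $L_2$ error below $\Vert f\Vert_2/\sqrt2$. Then
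\begin{align*}
\frac q{\tau^2}+1\ge\frac23\Big(\frac p{2d}\Big)^{k+1}.
\end{align*}
\end{theorem}

In setting (a) the exponent is $(d+1)/2$, against $d$ for exhaustive search.
Theorems~\ref{thm:select} and \ref{thm:sq} thus separate the two noise models on the same step networks.
In setting (b), accuracy $\epsilon$ requires the exponent $(\log(1/\epsilon))^c$, which excludes any bound polynomial in $p$ and $1/\epsilon$.
This also holds for eight ReLU units, since $H(z)=z_+-(z-1)_+$ on the integers.

\begin{remark}[SCAN]\label{rem:scan}
View the network of setting (b) as a function of the stumps $\I(x_j>1/2)$ on $[0,1]^d$.
Since $\sigma(\beta(z-1/2))\to H(z)$ on the integers, it is an $L_2$ limit of SCAN functions with four basis functions and values in $[-1,1]$, for any truncation threshold below $1/d$.
Take one within $\min\{\tau/2,\Vert f\Vert_2/8\}$ of $f$.
Estimating it to error $\Vert f\Vert_2/2$ obeys Theorem~\ref{thm:sq} with $\tau/2$ in place of $\tau$.
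Its parameters grow as $\tau$ decreases, just as the parameter bound of \cite{scan} grows with $n$.
\end{remark}

\begin{remark}[Size of the signal]
The norm of $f$ is small in $k$ but does not depend on $p$.
Some decay is unavoidable.
By noise stability (\cite{peres,bow}), a step network with $\sum_t|w_t|\le2$ and no component up to order $k$ has $\Vert f\Vert_2\le Ck^{-1/4}$.
\end{remark}

\subsection{Hardness for All Efficient Algorithms}
Query bounds do not cover every algorithm.
To remove this restriction, we use the following form of the noisy XOR assumption (see \cite{alekhnovich,abw}).

\begin{assumption}\label{ass:xor}
For every $s$ there are $K\ge3$ and $\rho\in(0,1)$ with the following property.
Draw $a$ uniformly from $\{-1,1\}^N$, and draw $N^s$ independent samples $(i_1,\ldots,i_K,\zeta a_{i_1}\cdots a_{i_K})$, where the indices are independent and uniform and $\zeta$ is an independent sign of mean $\rho$.
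No polynomial-time algorithm distinguishes these from samples with independent fair labels, with advantage $1/3$ for all large $N$.
\end{assumption}

\begin{theorem}[Hardness of SCAN with four basis functions]\label{thm:xor}
Let $\X$ be uniform on $[0,1]^p$, let $Y\in\{-1,1\}$, and let $\E[Y\mid\X]$ be an unknown SCAN function with $T=4$.
Under Assumption~\ref{ass:xor}, there is no exponent $s$ for which, for every fixed $\epsilon>0$, some algorithm attains $L_2$ error $\epsilon$ with probability $2/3$ using time $O(p^s)$ for training and for each prediction.
\end{theorem}

The basis functions in this reduction involve all $p$ features.

\section{Conclusion}
A narrow additive network always reveals itself through the law of its output given a few features, but its mean can stay hidden up to half of the orders.
Enumeration can therefore be avoided under independent noise, while it cannot be avoided in general for binary responses.
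The results are of worst-case type and do not contradict the experiments of \cite{scan}.
Our positive result covers only independent features, and it is not uniform in the weights.
A uniform version with a moderate $\kappa(T)$ for sigmoid units remains open, as do the optimality of the fraction $1/2$ and of the width four.

\begin{thebibliography}{99}
\bibitem{scan} S. Park, K. Kim, and Y. Kim, ``SCAN: Neural additive networks for scalable high-order component selection and estimation,'' arXiv:2611.30452, 2026.
\bibitem{chow} C. K. Chow, ``On the characterization of threshold functions,'' in \emph{Symp. Switching Circuit Theory and Logical Design}, 1961.
\bibitem{dkkz} I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis, ``Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks,'' in \emph{COLT}, 2020.
\bibitem{schur} I. Diakonikolas and D. M. Kane, ``Efficiently learning one-hidden-layer ReLU networks via Schur polynomials,'' in \emph{COLT}, 2024.
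\bibitem{kos} A. Klivans, R. O'Donnell, and R. Servedio, ``Learning intersections and thresholds of halfspaces,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
\bibitem{bow} E. Blais, R. O'Donnell, and K. Wimmer, ``Polynomial regression under arbitrary product distributions,'' \emph{Mach. Learn.}, vol. 80, 2010.
\bibitem{bfjkmr} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis,'' in \emph{STOC}, 1994.
\bibitem{leap} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz, ``SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics,'' in \emph{COLT}, 2023.
\bibitem{joshi} N. Joshi, T. Misiakiewicz, and N. Srebro, ``On the complexity of learning sparse functions with statistical and gradient queries,'' in \emph{NeurIPS}, 2024.
\bibitem{damian} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' in \emph{COLT}, 2024.
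\bibitem{apvz} A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang, ``Learning sparse polynomial functions,'' in \emph{SODA}, 2014.
\bibitem{aps} J. Alman, S. Patel, and R. Servedio, ``Learning functions of halfspaces,'' arXiv:2603.08700, 2026.
\bibitem{ddfs} A. De, I. Diakonikolas, V. Feldman, and R. Servedio, ``Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces,'' \emph{J. ACM}, vol. 61, 2014.
\bibitem{dkchow} I. Diakonikolas and D. M. Kane, ``Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications),'' in \emph{STOC}, 2019.
\bibitem{minsky} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{sherstov} A. Sherstov, ``The intersection of two halfspaces has high threshold degree,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{dmrt} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos, ``Learning intersections of two margin halfspaces under factorizable distributions,'' in \emph{COLT}, 2025.
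\bibitem{daniely} A. Daniely and G. Vardi, ``From local pseudorandom generators to hardness of learning,'' in \emph{COLT}, 2021.
\bibitem{peres} Y. Peres, ``Noise stability of weighted majority,'' arXiv:math/0412377, 2004.
\bibitem{hsic} A. Gretton, O. Bousquet, A. Smola, and B. Sch\"olkopf, ``Measuring statistical dependence with Hilbert-Schmidt norms,'' in \emph{ALT}, 2005.
\bibitem{alekhnovich} M. Alekhnovich, ``More on average case vs approximation complexity,'' in \emph{FOCS}, 2003.
\bibitem{abw} B. Applebaum, B. Barak, and A. Wigderson, ``Public-key cryptography from different assumptions,'' in \emph{STOC}, 2010.
\bibitem{drst} I. Diakonikolas, P. Raghavendra, R. Servedio, and L.-Y. Tan, ``Average sensitivity and noise sensitivity of polynomial threshold functions,'' \emph{SIAM J. Comput.}, vol. 43, 2014.
\bibitem{hkm} P. Harsha, A. Klivans, and R. Meka, ``Bounding the sensitivity of polynomial threshold functions,'' \emph{Theory Comput.}, vol. 10, 2014.
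\bibitem{gowz} P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman, ``Fooling functions of halfspaces under product distributions,'' in \emph{CCC}, 2010.
\bibitem{dkn} I. Diakonikolas, D. M. Kane, and J. Nelson, ``Bounded independence fools degree-2 threshold functions,'' in \emph{FOCS}, 2010.
\bibitem{esseen} C. G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 9, 1968.
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.
\bibitem{chaum} D. Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{J. Cryptology}, vol. 1, 1988.
\end{thebibliography}

\clearpage
\onecolumn
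\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Alph{section}}
\renewcommand{\thesectiondis}{S.\Alph{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsectiondis}{\thesection.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:law} for Sigmoid Networks}

An \emph{$R$-term exponential sum} is a function $\sum_{r=1}^Rc_re^{L_r}$ with real $c_r$ and additive $L_r$.
For $u:\{-1,1\}^m\to\{-1,1\}$ and uniform $y$, let $\AS(u)=\sum_i\Prob(u(y)\ne u(y^{(i)}))$, where $y^{(i)}$ is $y$ with coordinate $i$ flipped.
We put $\sgn0=-1$.
Part (a) of the next lemma adapts a recursion of \cite{drst,hkm} for polynomials.

\begin{lemma}\label{lem:exp}
Let $F$ be an $R$-term exponential sum on $\{-1,1\}^m$. Then
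(a) $\AS(\sgn F)\le2m^{1-2^{-R}}$, and
(b) either $F\equiv0$ or $\Prob(F(y)\ne0)\ge2^{1-R}$.
\end{lemma}

\begin{proof}
Both claims are clear for $R=1$.
For $R\ge2$, choose $b_i>0$ so that the last term cancels in
\begin{align*}
F_i:=F|_{y_i=1}-b_iF|_{y_i=-1}.
\end{align*}
Then $F_i$ is an $(R-1)$-term exponential sum that does not depend on $y_i$.

(a) Let $u=\sgn F$ and $u_i=\sgn F_i$.
On an edge in direction $i$ along which $u$ changes, $u=y_iu_i$ at both endpoints.
On the other edges in that direction, $uy_iu_i$ averages to zero.
Hence $\AS(u)=\E[u\sum_iy_iu_i]$.
With $\partial_jg=(g|_{y_j=1}-g|_{y_j=-1})/2$, we have for $i\ne j$
\begin{align*}
\E[y_iy_ju_iu_j]=\E[\partial_ju_i\,\partial_iu_j]\le\tfrac12\E(\partial_ju_i)^2+\tfrac12\E(\partial_iu_j)^2.
\end{align*}
The Cauchy--Schwarz inequality and induction on $R$ give
$\AS(u)^2\le m+\sum_i\AS(u_i)\le3m^{2-2^{1-R}}$.

(b) We use induction on $m$, the case $m=0$ being clear. Let $F\not\equiv0$.
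If neither restriction $F|_{y_m=\pm1}$ vanishes identically, the hypothesis applies to both.
Otherwise the nonzero one is a multiple of $F_m$, and $\Prob(F\ne0)\ge\frac12\cdot2^{2-R}$.
\end{proof}

Let $R=2^T$ and $k=2^{(R+3)2^R}+1$, and suppose that $k_{\rm law}(f)>k$.
For each real $v$, the function $(f-v)\prod_t(1+e^{Z_t})$ is an $R$-term exponential sum with the sign of $f-v$.
We derive a contradiction in three steps.

\medskip\noindent\textbf{Step 1: Resampling and random cubes.}
Let $\X'$ be obtained from $\X$ by resampling each feature independently with probability $\delta$.
By orthogonality, $\E[g(\X)g(\X')]=\sum_S(1-\delta)^{|S|}\Vert\Pi_Sg\Vert_2^2$.
If an event $E$ is determined by $f$, its indicator has no component of order $1,\ldots,k$. Therefore
\begin{align}
\Prob(\X\in E,\X'\in E)\le\nu(E)^2+(1-\delta)^k\,\nu(E)\{1-\nu(E)\}.
\label{eq:resample}
\end{align}
Following \cite{peres,bow}, draw independent $\X^{-1},\X^{1}\sim\nu$.
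For $\pi:[p]\to[m]$ and $y\in\{-1,1\}^m$, put $\X(y)_j=X_j^{y_{\pi(j)}}$.
An $R$-term exponential sum in $\x$ becomes an $R$-term exponential sum in $y$.

\medskip\noindent\textbf{Step 2: No value of $f$ is too likely.}
Let $E=\{f\ne v\}$, so that $\nu(E)>0$.
Take $m=p$, the identity map $\pi$, and independent uniform $y,y'$.
The pair $(\X(y),\X(y'))$ has the law of $(\X,\X')$ with $\delta=1/2$.
By Lemma~\ref{lem:exp}(b), the fraction $\xi$ of points $y$ with $\X(y)\in E$ is either zero or at least $2^{1-R}$.
Hence the left side of (\ref{eq:resample}) is $\E\xi^2\ge2^{1-R}\nu(E)$, and $\nu(E)\ge2^{1-R}-2^{-k}\ge2^{-R}$.

\medskip\noindent\textbf{Step 3: A balanced level set is stable.}
Let $v$ be a median of $f(\X)$.
By Step 2, one of the events $\{f>v\}$ and $\{f<v\}$, now called $E$, has $2^{-R-1}\le\nu(E)\le1/2$.
Take $m=k$, and draw $\pi$, $y$ and $i\in[k]$ uniformly and independently.
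The pair $(\X(y),\X(y^{(i)}))$ has the law of $(\X,\X')$ with $\delta=1/k$.
By (\ref{eq:resample}) and Lemma~\ref{lem:exp}(a),
\begin{align*}
2^{-R-3}\le(1-e^{-1})\,\nu(E)\{1-\nu(E)\}\le\Prob(\X\in E,\X'\notin E)\le k^{-2^{-R}}.
\end{align*}
This contradicts the choice of $k$. \qed

\subsection{Proof of Theorem~\ref{thm:law} for Step Networks}

A step network can be constant outside an arbitrarily rare event, so Step 2 above is not available.
We use the following lemma instead.
Under moment conditions on the features, results of this type are due to \cite{gowz}, and the smoothing argument is in the spirit of \cite{dkn}.
Here we need arbitrary marginals and inner functions.

\begin{lemma}\label{lem:fool}
Let $Z_1,\ldots,Z_T$ be additive, and let the event $E$ be determined by $H(Z_1),\ldots,H(Z_T)$.
If a probability measure $\mu$ has the same marginals as $\nu$ on all sets of at most $CT^7$ features, then $|\mu(E)-\nu(E)|\le1/10$.
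\end{lemma}

A nonconstant step network has a value $v$ with $0<\nu(f=v)\le1/2$.
If $k_{\rm law}(f)>CT^7$, then $E=\{f=v\}$ and $\mu=\nu(\cdot\mid E)$ contradict Lemma~\ref{lem:fool}.
It remains to prove the lemma.
Put $\delta=1/(100T)$, $L=1600T^2$ and $\Lambda=C_1T^6$, where $C_1$ is a large integer.

\medskip\noindent\textbf{Step 1: Separating the large terms.}
Write $Z_t=\theta_t+\sum_j\phi_{t,j}$, where each $\phi_{t,j}(X_j)$ has median zero.
Call $t$ \emph{spread} if $\sum_j\nu(\phi_{t,j}\ne0)>\Lambda$.
In that case we rescale $Z_t$ by a positive constant so that $\sum_j\E\min(1,\phi_{t,j}^2)=\Lambda$, and put $s_t=1$.
Otherwise we put $s_t=0$.

Esseen's inequality (\cite{esseen}) states that a sum of independent variables $\xi_j$ falls in any interval of length one with probability at most $C\{\sum_j\E\min(1,(\xi_j-\xi_j')^2)\}^{-1/2}$, where $\xi_j'$ is an independent copy of $\xi_j$.
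For median zero, each expectation is at least $\frac12\E\min(1,\xi_j^2)$.
Hence, for spread $t$,
\begin{align}
\nu(|Z_t|\le3L)\le CL\Lambda^{-1/2}\le\delta.
\label{eq:anti}
\end{align}
Let $I(\x)=\{j:|\phi_{t,j}(x_j)|>s_t\text{ for some }t\}$ and $N=|I|$.
Under $\nu$, $N$ is a sum of independent indicators with mean at most $T\Lambda$.
Let $W_t$ be $\sum_{j\notin I}\phi_{t,j}$ minus its mean.
It is zero if $t$ is not spread.
Otherwise it is a sum of independent centered terms bounded by $2$, with total variance at most $\Lambda$.
Consequently,
\begin{align}
\E_\nu25^N\le e^{24T\Lambda},\qquad \E_\nu e^{|W_t|/2}\le2e^{\Lambda/4}.
\label{eq:mgf}
\end{align}
In vector notation, $Z=B(I)+W$, where $B(J)_t$ is a constant plus $\sum_{j\in J}\phi_{t,j}(x_j)$.

\medskip\noindent\textbf{Step 2: Smooth test functions.}
Let $\Psi:\mathbb R^T\to[-1,1]$ be measurable and smooth in the spread coordinates.
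Assume that its partial derivatives of each order $l\ge1$ in those coordinates are bounded by $(8T)^{-l}$.
We show that
\begin{align}
|\E_\mu\Psi(Z)-\E_\nu\Psi(Z)|\le6e^{-T\Lambda}\le\delta.
\label{eq:smooth}
\end{align}
Put $r=50T\Lambda$.
Let $P_J$ be the Taylor polynomial of degree $r-1$ of $\Psi$ at $B(J)$, evaluated at the increment $W$.
Its error is at most $\mathcal R:=\sum_t(W_t/8)^r/r!$, so $|P_J|\le1+\mathcal R$.
Define
\begin{align*}
Q:=\sum_{|J|<r}\I(J\subseteq I)\sum_{J'\subseteq J}(-1)^{|J|-|J'|}P_{J'}.
\end{align*}
This function is bounded and has order at most $2r$.
If $N<r$, then $Q=P_I$ by inclusion-exclusion.
If $N\ge r$, then $\binom Nl\le\binom Nr\binom rl$ for $l<r$, and so $1+\sum_{l<r}2^l\binom Nl\le3^r\binom Nr=:\mathcal R'$.
In both cases,
\begin{align*}
|\Psi(Z)-Q|\le\mathcal R+\mathcal R'(1+\mathcal R).
\end{align*}
We have $\mathcal R\le2^{-r}\sum_te^{|W_t|/4}$ and $\mathcal R'\le(3/4)^r5^N$.
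By (\ref{eq:mgf}), both have $L_2(\nu)$ norm at most $e^{-T\Lambda}$.
The functions $Q$, $\mathcal R^2$ and $\mathcal R'^2$ have order at most $2r=100C_1T^7$, so their means under $\mu$ and $\nu$ agree.
The Cauchy--Schwarz inequality under each measure gives (\ref{eq:smooth}).

\medskip\noindent\textbf{Step 3: Removing the smoothing.}
Let $\psi_0$ be the distribution function of the density $(1-\cos z)/(\pi z^2)$, whose characteristic function is $(1-|\xi|)_+$.
All derivatives of $\psi_0$ are bounded by one, and $|\psi_0(z)-H(z)|\le1/|z|$.
Put $\psi(z)=\psi_0(z/(16T))$, so that $|\psi(z)-H(z)|\le\delta$ for $|z|\ge L$.

The function $\psi(z+2L)-\psi(z-2L)$ takes values in $[0,1]$, is at least $1/2$ on $[-L,L]$, and is at most $\delta$ outside $[-3L,3L]$.
Applying (\ref{eq:smooth}) to it and using (\ref{eq:anti}), we get $\mu(|Z_t|\le L)\le6\delta$ for spread $t$.

Write the indicator of $E$ as $G(H(Z_1),\ldots,H(Z_T))$ with $G:[0,1]^T\to[0,1]$ multilinear.
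Obtain $\Psi$ by replacing $H$ with $\psi$ in the spread coordinates.
The partial derivatives of $G$ of order $l$ are bounded by $2^l$, so (\ref{eq:smooth}) applies.
Since $G$ is $1$-Lipschitz in each variable, $|\E_\mu\Psi-\mu(E)|\le7T\delta$ and $|\E_\nu\Psi-\nu(E)|\le2T\delta$.
The total error is at most $10T\delta=1/10$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

\noindent\textbf{Step 1: Progress in the population.}
Let $A\subsetneq J$.
For a set of $\x_A$ of positive probability, $f(\x_A,\cdot)$ is a nonconstant network of width $T$.
By Theorem~\ref{thm:law}, some $S\subseteq J\setminus A$ with $|S|\le\kappa(T)$ is such that $\X_S$ and $(f(\X_J),\X_A)$ are dependent.

Suppose that $D(S,A)=0$.
The characteristic function of $\varepsilon$ is nonzero near the origin.
Dividing by it, the joint characteristic function of $\X_S$ and $(f(\X_J),\X_A)$ factorizes whenever the frequency of $f(\X_J)$ is small.
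Since $f$ is bounded, both sides are analytic in this frequency, so the factorization holds everywhere.
This is a contradiction, and hence $D(S,A)>0$.

\medskip\noindent\textbf{Step 2: Empirical decisions.}
In the Gaussian $L_2$ norm, the error of an empirical characteristic function has mean at most $n^{-1/2}$, and it changes by at most $2/n$ when one observation changes.
The difference $|\hat D-D|$ is at most four times the sum of three such errors.
The bounded differences inequality gives $\Prob(|\hat D-D|>\tau_n)\le Ce^{-cn\tau_n^2}$.
By a union bound, with probability tending to one, $|\hat D(S,A)-D(S,A)|\le\tau_n$ for all $A\subseteq J$ and $|S|\le\kappa(T)$.
For large $n$, the finitely many nonzero values of $D(S,A)$ with $S,A\subseteq J$ also exceed $2\tau_n$.

Assume both properties, and let $A\subseteq J$.
If $S$ passes the test, then $D(S,A)>0$.
The features outside $J$ are independent of $(Y,\X_J)$, so $D(S\cap J,A)>0$ and $S\cap J$ passes too.
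A smallest passing set therefore lies in $J$.
By Step 1, one exists until $A=J$.
There are at most $d+1$ rounds, each with $O(p^{\kappa(T)})$ tests. \qed

\subsection{Proofs of Theorem~\ref{thm:hide} and Corollary~\ref{cor:chow}}

For $z=(z_1,z_2)$ with nonzero coordinates, let $A(z)$ be either $\sgn z_1+\sgn z_2-1$ or the sign of this number.
In both cases, $A$ is positive on the positive quadrant and negative on the other three.

\begin{proposition}\label{prop:slice}
In each setting of Theorem~\ref{thm:hide}, there are integer-valued additive functions $U,Z_1,Z_2$ with finitely many values such that $\nu(U=0)\ge2^{-(2k)^C}$, $Z_1Z_2\ne0$ on $\{U=0\}$, and $\I(U=0)A(Z_1,Z_2)$ is orthogonal to every function of $k$ features.
\end{proposition}

The network (\ref{eq:four}) equals $\frac14\I(U=0)(\sgn Z_1+\sgn Z_2-1)$.
So the first choice of $A$ proves Theorem~\ref{thm:hide}.
Splitting (\ref{eq:four}) into its two lines proves Corollary~\ref{cor:chow}(i).
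For the second choice of $A$,
\begin{align*}
H(MU+Z_1)H(MU+Z_2)-\max\{H(MU-Z_1),H(MU-Z_2)\}=\I(U=0)A(Z_1,Z_2),
\end{align*}
which proves Corollary~\ref{cor:chow}(ii).

We prove the proposition in five steps, writing $m=2k+1$.
Step 1 finds weights on the plane under which $A$ is orthogonal to polynomials.
Step 2 spreads a point of the plane over $m$ blocks.
These two steps give a self-contained variant of the lower bound of \cite{sherstov}, and the modular encoding in Step 2 follows his idea.
Steps 3 and 4 realize the weights as numbers of solutions of a system that reveals nothing more to any $k$ blocks.
They use polynomial secret sharing (\cite{shamir,bgw}) and pairwise masks (\cite{chaum}).
Step 5 writes the system as one additive equation.

\medskip\noindent\textbf{Step 1: Weights on the plane.}
Let $\Gamma=\{\pm16^i:0\le i\le4k+2\}$.
We claim that no polynomial $P(z)=\sum_{0\le a,b\le k}c_{ab}z_1^az_2^b$ satisfies $AP>0$ on $\Gamma^2$.
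For $P\ne0$, put
\begin{align*}
\Phi(i,j)=\max_{a,b}\,(\log_{16}|c_{ab}|+ai+bj).
\end{align*}
In each variable separately, $\Phi$ is convex and piecewise linear with at most $k$ breakpoints.
Among the $(4k+1)^2$ points $(i,j)\in[4k+1]^2$, at most $2k(4k+1)$ are such that $\Phi(\cdot,j)$ is not linear on $[i-1,i+1]$.
The same count holds in the other direction.
Hence there is a point $(i,j)$ at which $\Phi$ is linear on both intervals.

Let $(a,b)$ attain the maximum there.
It also attains the maximum at $(i\pm1,j)$ and $(i,j\pm1)$.
Therefore, at $z=(\pm16^i,\pm16^j)$, the term $(a',b')$ of $P$ is smaller in absolute value than the term $(a,b)$ by a factor of at least $16^{\max(|a-a'|,|b-b'|)}$.
Since $\sum_{l\ge1}8l\,16^{-l}=128/225<1$, $P$ has the sign of a single monomial at these four points.
The product of its four values is positive, while that of $A$ is negative.
This proves the claim.

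By the separating hyperplane theorem, zero lies in the convex hull of the vectors $(A(z)z_1^az_2^b)_{a,b}$, $z\in\Gamma^2$.
Thus there are weights $\lambda(z)\ge0$, not all zero, with
\begin{align}
\sum_{z\in\Gamma^2}\lambda(z)A(z)z_1^az_2^b=0,\qquad 0\le a,b\le k.
\label{eq:dual}
\end{align}
Taking a basic solution and using Cramer's rule, we may assume that they are integers with $\poly(k)$ binary digits.
Put $\lambda=0$ outside $\Gamma^2$.

\medskip\noindent\textbf{Step 2: Additive encoding.}
Let $N=16^{4k+3}$.
Block $i\in[m]$ is $y_i=(v_{1i},e_{1i},v_{2i},e_{2i})$, with $v_{li}\in\{0,\ldots,N-1\}$ and $e_{li}\in\{0,1\}$.
For $l=1,2$, put
\begin{align*}
t_l=\sum_ie_{li},\qquad Z_l=\sum_iv_{li}-Nt_l,\qquad\text{and let}\qquad
\omega(y)=\lambda(Z_1,Z_2)\prod_{l=1}^2t_l!\,(m-t_l)!.
\end{align*}
Fix $z\in\Gamma^2$.
Whenever $\sum_iv_{li}\equiv z_l\pmod N$, the integer $t_l=(\sum_iv_{li}-z_l)/N$ lies in $\{0,\ldots,m\}$.
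Hence $\{Z=z\}$ has total weight $\lambda(z)(N^{m-1}m!)^2$.
On this set, the weights are proportional to the following law, whose expectation we denote by $\E_z$.
Independently for $l=1,2$, the vector $(v_{li})_i$ is uniform subject to the congruence, and $(e_{li})_i$ is uniform subject to having sum $t_l$.
In particular, any $m-1=2k$ of the variables $v_{l1},\ldots,v_{lm}$ are independent and uniform, whatever $z$ is.

Let $\chi$ be a function of the blocks in a set $I$ of size $k$, and expand it in monomials of the bits $e_{li}$, $i\in I$.
Given the $v_{li}$, a product of $r\le k$ distinct bits $e_{li}$ with the same $l$ has mean $\binom{t_l}r/\binom mr$.
This is a polynomial of degree $r$ in $\sum_iv_{li}-z_l$.
After expanding it, every term is a monomial $z_1^az_2^b$ with $a,b\le k$, times a function that involves at most $2k$ of the $v_{li}$ for each $l$.
So $\E_z\chi$ is a polynomial of degree at most $k$ in each of $z_1$ and $z_2$.
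By (\ref{eq:dual}),
\begin{align}
\sum_y\omega(y)A(Z(y))\chi(y_I)=0.
\label{eq:encoded}
\end{align}

\medskip\noindent\textbf{Step 3: Sharing a counter.}
The integer $\omega(y)$ is computed from the bits of $y$ by a Boolean circuit of size $\poly(k)$, since $\lambda$ is a table of $O(k^2)$ entries.
Extend the circuit to test whether a further input, a nonnegative integer with as many binary digits as $\max\omega$, is smaller than $\omega(y)$.

Let $\mathbb F$ be the smallest field of characteristic two with more than $m$ elements.
Introduce a variable $w\in\mathbb F$ for each input bit and each gate.
Impose $w^2=w$, the gate equations, and acceptance.
This gives $\poly(k)$ equations $q(\w)=0$ of degree at most two.
Exactly $\omega(y)$ solutions $\w$ have the bits of $y$ as their first coordinates.

Choose distinct nonzero $\alpha_1,\ldots,\alpha_m\in\mathbb F$.
Let $\ell_i$ be the Lagrange coefficients, so that $P(0)=\sum_i\ell_iP(\alpha_i)$ whenever $\deg P\le2k$.
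Add to block $i$ a vector $\w_i$ of the same length as $\w$, and impose:
\begin{enumerate}
\item[(i)] the linear equations stating that $\w_i=\mathbf P(\alpha_i)$ for all $i$, for some vector polynomial $\mathbf P$ of degree at most $k$;
\item[(ii)] $\sum_i\ell_iq(\w_i)=0$ for each equation $q$;
\item[(iii)] the equations stating that the first coordinates of $\sum_i\ell_i\w_i$ are the bits of $y$.
\end{enumerate}
Under (i), $q(\mathbf P)$ has degree at most $2k$.
So (ii) and (iii) say exactly that $\mathbf P(0)$ is one of the $\omega(y)$ solutions, and the other coefficients of $\mathbf P$ are free.
Hence the number of solutions with a given $y$ is a fixed multiple of $\omega(y)$.
In a uniformly chosen one, $(\w_i)_{i\in I}$ is uniform for every $|I|=k$, because the values of $\mathbf P$ at $k$ nonzero points are free once $\mathbf P(0)$ is given.

\medskip\noindent\textbf{Step 4: Reduction to pairwise agreement.}
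Every equation in (i)--(iii) has the form $\sum_iG_i(y_i,\w_i)=0$ in $\mathbb F$.
For each equation, introduce new labels $b_{ij}=b_{ji}\in\mathbb F$ on the edges of the complete graph on $[m]$, and replace the equation by
\begin{align}
G_i(y_i,\w_i)=\sum_{j\ne i}b_{ij},\qquad i\in[m].
\label{eq:vertex}
\end{align}
On a connected graph in characteristic two, the linear map from edge labels to vertex sums has as its image the vectors with total sum zero.
So every solution of the old equation extends in the same number of ways, and nothing else extends.

Fix a solution of (i)--(iii) and a set $I$ of size $k$.
Take any labels on the edges meeting $I$ that satisfy (\ref{eq:vertex}) for $i\in I$.
The labels on the edges leaving $I$ sum to $\sum_{i\in I}G_i$.
Hence the vertex sums still required outside $I$ have total zero.
The complete graph on $[m]\setminus I$ is connected, so all such partial labelings have equally many completions.
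Therefore, in a uniform solution, the conditional law of the labels meeting $I$ depends only on $(y_i,\w_i)_{i\in I}$.

Let $\mathcal V_i$ be the finite set of all lists $V_i$, consisting of $y_i$, $\w_i$ and a private copy of every label at $i$, that satisfy the equations (\ref{eq:vertex}) at $i$.
Each $V_i$ has $\poly(k)$ bits.
Let $\mathcal Z\subseteq\prod_i\mathcal V_i$ be the set on which the two copies of every label agree.
We have shown that $\mathcal Z$ is nonempty and that, for a uniform $V\in\mathcal Z$:
\begin{itemize}
\item the law of $y$ is proportional to $\omega$, so that $Z\in\Gamma^2$;
\item for $|I|=k$, the conditional law of $V_I$ given $y$ depends only on $y_I$.
\end{itemize}
Conditioning on $y$ and using (\ref{eq:encoded}), we obtain for every function $\chi$
\begin{align}
\sum_{V\in\mathcal Z}A(Z(V))\chi(V_I)=0.
\label{eq:final}
\end{align}

\medskip\noindent\textbf{Step 5: One additive equation.}
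Finitely many equations $U_r=0$, with bounded integer-valued additive $U_r$, are equivalent to the single equation $U:=\sum_rB^rU_r=0$ for a large integer $B$.
The agreement of two copies of a bit is an equation of this kind.

For setting (a), identify $\mathcal V_i$ with a partition of $[0,1]$ into equal intervals.
Then $\mathcal Z=\{U=0\}$ has probability at least $\prod_i|\mathcal V_i|^{-1}\ge2^{-(2k)^C}$, and (\ref{eq:final}) is the required orthogonality.

For setting (b), take the bits of the $V_i$ as features, so that $Z_1$ and $Z_2$ are linear.
Membership in $\mathcal V_i$ is tested by a circuit of size $\poly(k)$ with AND and NOT gates.
For an AND gate with inputs $x,x'$, add two features $u,u'$ and the equation $x+x'=2u+u'$, in which $u$ is the output.
For a NOT gate, add a feature $u$ and the equation $x+u=1$.
Require the final output to be one, and include all these equations in $U$.
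The solutions of $U=0$ are then in bijection with $\mathcal Z$, and on them each feature is a function of a single $V_i$.
So (\ref{eq:final}) gives the orthogonality again.
The number of features is at most $(2k)^C$, which also bounds $\log_2(1/\nu(U=0))$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

We use the orthogonality argument of \cite{bfjkmr}.
Choose a prime $P$ with $p/(2d)\le P\le p/d$, so that $P\ge d$, and index $dP$ of the features by $[d]\times\mathbb F_P$.
Each polynomial $\pi$ of degree at most $k$ over $\mathbb F_P$ gives a tuple $J=((i,\pi(i)))_{i\in[d]}$.
There are $P^{k+1}$ such tuples, and any two share at most $k$ features.
Since $f$ has zero conditional mean given any $k$ features, the functions $f_J=f(\x_J)$ are orthogonal.

For $Y\in\{-1,1\}$, write a statistical query as $\varphi_0(\x)+y\varphi_1(\x)$ with $|\varphi_1|\le1$.
A correlational query has this form with $\varphi_0=0$ and $\Vert\varphi_1\Vert_2\le1$.
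By Bessel's inequality, the answer $\E\varphi_0$ is valid for all but $\tau^{-2}$ of the tuples.
Let the oracle give this answer whenever it is valid, and fix the random seed of the algorithm.
The output is then the same for all but $q\tau^{-2}$ of the tuples.

This common output is correct for at most one tuple.
Indeed, the index set of a nonzero component of $f_J$ consists of more than $k$ elements of $J$, and distinct $f_J$ are at distance $\sqrt2\Vert f\Vert_2$.
Averaging over the seed and the tuple gives $2/3\le(q\tau^{-2}+1)/P^{k+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:xor}}

Suppose that an integer exponent $s$ is attainable.
Take $K$ and $\rho$ from Assumption~\ref{ass:xor} for the exponent $s+2$.
Let $g$ be the network of Theorem~\ref{thm:hide}(b) for $k=K^2$, written on $\{-1,1\}^d$ as $g(y)=\sum_{|S|>k}\hat g(S)\prod_{l\in S}y_l$.
All these objects are fixed as $N\to\infty$.
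As in \cite{daniely}, we encode the indices of a constraint by indicator features.

\medskip\noindent\textbf{Step 1: The target.}
Use $p=2Nd$ features, indexed by $(l,i,\eta)\in[d]\times[N]\times\{-1,1\}$.
Call a feature active if its value is at most $1/(2N)$.
Let $\mathcal E$ be the event that each $l$ has exactly one active feature $(l,i_l,\eta_l)$, so that $\nu(\mathcal E)\ge e^{-d}$.
On $\mathcal E$, the sign $y_l=\eta_la_{i_l}$ is a linear function of the activity indicators.
The event $\mathcal E$ is defined by $d$ linear equations in these indicators, which we include in $U$.
By (\ref{eq:four}),
\begin{align*}
f_a:=(\rho/2)^d\,\I(\mathcal E)\,g(y)
\end{align*}
is a step network of width four with hard stumps.
Its norm is at least $2\epsilon$, where $\epsilon:=\frac12(\rho/2)^de^{-d/2}\Vert g\Vert_2$.
It is an $L_2$ limit of SCAN functions as in Remark~\ref{rem:scan}, and the laws of any finite sample then converge in total variation.
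So the algorithm for accuracy $\epsilon/2$ estimates $f_a$ to error $\epsilon$ with probability at least $2/3$.

\medskip\noindent\textbf{Step 2: Simulating observations.}
Guess $a_1$.
The XOR samples with $i_K=1$ then provide samples of arity $K-1$.
Every integer above $K^2$ is a sum of copies of $K$ and $K-1$.
Hence, for $|S|>k$, multiplying $r_S\le d$ fresh samples gives independent uniform indices $(i_l)_{l\in S}$ and a sign $\xi$ of conditional mean $\rho^{r_S}\prod_{l\in S}a_{i_l}$.

With probability $1-\nu(\mathcal E)$, draw $\X$ from $\nu(\cdot\mid\mathcal E^c)$ and give it a fair label.
Otherwise draw $S\subseteq[d]$ uniformly.
If $|S|\le k$, draw $\X$ from $\nu(\cdot\mid\mathcal E)$ and give it a fair label.
If $|S|>k$, take $(i_l)_{l\in S}$ and $\xi$ as above, draw the other indices and all the $\eta_l$ uniformly, and draw $\X$ given these active features.
Then draw $Y\in\{-1,1\}$ with mean $\rho^{d-r_S}\hat g(S)\,\xi\prod_{l\in S}\eta_l$.

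If the guess is right, $\X$ is uniform and $\E[Y\mid\X]=f_a(\X)$.
If the input labels are fair, $Y$ is fair and independent of $\X$.
Each observation uses $O(N)$ input samples on average, so $N^{s+2}$ samples suffice with probability tending to one.

\medskip\noindent\textbf{Step 3: The test.}
Run the algorithm, and clip its output $\hat f$ to $[-1,1]$.
If $\Vert\hat f-f_a\Vert_2\le\epsilon$, then $\E[Y\hat f(\X)]\ge\Vert f_a\Vert_2(\Vert f_a\Vert_2-\epsilon)\ge2\epsilon^2$.
For fair labels this expectation is zero.
A constant number of fresh observations separates the two cases with error probability at most $1/20$.
Try both guesses of $a_1$, and accept if either run detects a correlation.
The test accepts XOR samples with probability at least $2/3-1/20-o(1)$, and fair labels with probability at most $1/10$.
This contradicts Assumption~\ref{ass:xor}. \qed

\end{document}
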